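# The Polynomial-Time Limit of Distribution-Free Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence-maximization methods for sufficient dimension reduction aim to detect any kind of dependence under any input distribution, but they rely on non-convex search. We determine how much of this aim can be achieved in polynomial time. Fix the joint law of the output and the sufficient features, the latter having an exponential moment, and let the standardized input be otherwise arbitrary. A fixed number of extracted linear features is scored by the squared-loss mutual information that a bounded Lipschitz density-ratio model can certify. For every such law, we give a variational formula for an exact threshold. Every score below it is attained, for all input distributions, by regression, semidefinite relaxation, and Gaussian rounding. No score above it is attainable in polynomial time unless NP ⊆ P/poly. Under this complexity assumption, when the information is finite and the features have a positive density, a smooth scalar link permits nearly lossless reduction only if its regular level sets lie on quadrics. For a simple smooth model with two features, no positive score can be guaranteed at all.

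**Keywords:** dimension reduction, density ratio, mutual information, semidefinite programming, hardness of approximation.

## 1 Introduction

*Sufficient dimension reduction* (SDR) looks for a few linear features $Z=W^*X$ of an input $X\in\mathbb R^d$ that leave nothing further to be learned about an output $Y$.

The classical methods use low-order moments. *Sliced inverse regression* (Li, 1991) uses the conditional mean of the input, and *sliced average variance estimation* (Cook & Weisberg, 1991) uses its conditional covariance. Both are fast. However, they need conditions on the input distribution, and they miss dependence that appears only in higher moments.

Later methods were designed to remove both defects. They include kernel dimension reduction (Fukumizu et al., 2009) and *least-squares dimension reduction* (LSDR) (Suzuki & Sugiyama, 2013). LSDR fits a density ratio to estimate *squared-loss mutual information* (SMI), and maximizes the estimate over subspaces. Its convergence theory concerns a fixed projection, while the maximization is left to gradient ascent with restarts. A recent analysis of Riemannian optimization for SDR establishes convergence to critical points (Pautrel & Portier, 2026).

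Global results are available for special inputs. Computational sample complexity has been studied for Gaussian inputs (Damian et al., 2025) and spherically symmetric inputs (Latourelle-Vigeant & Misiakiewicz, 2026), and robust learning for log-concave inputs (Diakonikolas et al., 2026). For arbitrary inputs, particular problems are known to be hard (Blum & Rivest, 1992). The closest result is that of Khot and Saket (2011): unless NP = RP, intersections of two halfspaces cannot be weakly learned by functions of any fixed number of halfspaces. These results do not say which regressions admit efficient distribution-free SDR, or how much information must be lost for the others.

This paper answers both questions. For each law of $(Y,Z)$ with an exponential moment, and each fixed number $M$ of extracted features, we define a number $\Theta_M$. For standardized inputs and bounded Lipschitz ratio models, we prove the following.

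- Every level of SMI below $\Theta_M$ is attainable in polynomial time, without knowing the link or the input distribution (Theorem 1).
- No level above $\Theta_M$ is attainable unless NP ⊆ P/poly, even when the law of $(Y,Z)$ is known (Theorem 2).
- The threshold is governed by the first two moments of $Z$ within the level sets of the density ratio. This gives geometric criteria for retaining everything or nothing (Theorem 3).

Thus, in the worst case over inputs, efficient SDR is a second-moment method, whatever dependence measure it optimizes.

The form of the result, a semidefinite relaxation matched by a reduction for every member of a family of problems, follows Raghavendra (2008). His theorem concerns constraint satisfaction and assumes the Unique Games Conjecture. We avoid that conjecture by using smooth label cover with linear constraints, as in Guruswami et al. (2016) and Briët et al. (2017). Moment matching appears in the reduction of Feldman et al. (2012), and Gaussian rounding goes back to Goemans and Williamson (1995). The new ingredients are the threshold itself, a relaxation constrained by convex order, and a reduction that preserves both exact sufficiency and an arbitrary prescribed law of $(Y,Z)$.

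## 2 The Information Attainable in Polynomial Time

We first state the problem and define the threshold. We then give the algorithm and the matching hardness result.

### 2.1 Distribution-Free Dimension Reduction

The output $Y$ takes values in a standard Borel space and is coded as an infinite binary string. This covers both regression and classification.

A *model* is a law $\nu$ of $(Y,Z)$, with $Z\in\mathbb R^m$, such that

$$\mathbb EZ=0,\qquad \mathbb EZZ^\top=I_m,\qquad \mathbb Ee^{c|Z|}<\infty\ \text{ for some }c>0.$$

An *instance* of $\nu$ in dimension $d$ is a law of $(X,Y)$ with $\mathbb EX=0$ and $\mathbb EXX^\top=I_d$, for which some $m\times d$ matrix $W^*$ with orthonormal rows satisfies

$$(Y,W^*X)\sim\nu,\qquad Y\perp\!\!\!\perp X\mid W^*X. \tag{1}$$

Nothing else is assumed about $X$. The model stays fixed while $d$ grows.

Algorithms are randomized Turing machines that receive i.i.d. samples. An algorithm chooses a precision $b$, polynomial in $d$. It reads the first $b$ bits of each output, and each input coordinate after unbiased random rounding to a neighboring multiple of $2^{-b}$.

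### 2.2 Squared-Loss Mutual Information

For a random vector $U$, let $g^*$ be the density of $P_{YU}$ with respect to $P_Y\otimes P_U$. Then

$$\mathrm{SMI}(Y,U)=\frac12\int(g^*-1)^2\,\mathrm dP_Y\,\mathrm dP_U,$$

with value $\infty$ if there is no such density. Let $Y'$ be an independent copy of $Y$. The objective of least-squares density-ratio fitting is

$$\Gamma(g;U)=\mathbb Eg(Y,U)-\tfrac12\mathbb Eg(Y',U)^2-\tfrac12 .$$

For $L\ge1$, let $\mathcal G_L$ consist of the measurable functions $g(y,u)$ that are bounded by $L$ and $L$-Lipschitz in $u$. Put

$$\mathrm{SMI}_L(Y,U)=\sup_{g\in\mathcal G_L}\Gamma(g;U).$$

A ball in a Gaussian kernel space of fixed width is contained in some $\mathcal G_L$. Some restriction on resolution is needed, since a generic line encodes a finitely supported input without loss.

List as $g_1,g_2,\dots$ the functions that depend on finitely many bits of $y$ and, in $u$, are compactly supported multilinear interpolants of rational values on a dyadic grid. They are dense in $L_2$ of every finite measure. The variational formula for SMI therefore gives

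$$\mathrm{SMI}(Y,U)=\sup_j\Gamma(g_j;U)=\sup_L\mathrm{SMI}_L(Y,U). \tag{2}$$

In particular, SMI is lower semicontinuous under weak convergence.

**Definition 1.** *A level $a$ is* attainable *for $\nu$ with $M$ features if there are a constant $L$ and an algorithm, using time and samples polynomial in $d$, with the following property. On every instance of $\nu$, with probability at least $2/3$, it returns $\widehat W\in\mathbb R^{M\times d}$ such that*

$$\|\widehat W\|_{\rm op}\le1,\qquad \mathrm{SMI}_L(Y,\widehat WX)\ge a .$$

If $M\le d$, the output can be replaced by a matrix with orthonormal rows without lowering its score. We allow $M$ to be much larger than $m$.

Without the time restriction, every $a<\mathrm{SMI}(Y,Z)$ is reached with $m$ features and $O(d)$ samples. Indeed, fix $g_j$ with $\Gamma(g_j;Z)>a$. By vector contraction (Maurer, 2016), $n$ samples estimate $\Gamma(g_j;WX)$ within $O(\sqrt{d/n})$ uniformly over $\|W\|_{\rm op}\le1$, so exhaustive search succeeds. For $M\ge m$, any shortfall is therefore computational.

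### 2.3 Moment Summaries and the Threshold

Let $T=P(Y\in\cdot\mid Z)$. When the density ratio exists, $T$ is equivalent to the function $g^*(\cdot,Z)$. We identify $T$ with the sequence $T_j=P(Y\in E_j\mid Z)$, where $E_1,E_2,\dots$ are the cylinder sets. Define the quadratic lift

$$\Phi=\Phi(Z)=(Z,ZZ^\top)\in\mathbb R^N,\qquad N=m+m(m+1)/2 .$$

**Definition 2.** *A* moment summary *is a random vector $S=(\mu,Q)$, conditionally independent of $Y$ given $Z$, such that*

$$\mathbb E[Z\mid S,T]=\mu,\qquad \mathbb E[ZZ^\top\mid S,T]=Q. \tag{3}$$

*Its covariance is $C=Q-\mu\mu^\top\succeq0$.*

To form a summary, we divide each level set of $T$ into groups, possibly at random, and report only the mean and covariance of the group containing $Z$. Two examples are $S=\Phi$ and $S=\mathbb E[\Phi\mid T]$. Information is lost when groups from different level sets have the same moments.

Let $\omega=(A,B_1,\dots,B_J)$ be any finite list of $M\times m$ matrices. The *Gaussian readout* of $S$ is

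$$U_\omega(S)=A\mu+\sum_{l=1}^JB_lC^{1/2}G_l, \tag{4}$$

where the $G_l\sim\mathcal N(0,I_m)$ are independent of each other and of everything else. The thresholds are

$$\boxed{\ \Theta_M=\inf_S\ \sup_\omega\ \mathrm{SMI}\big(Y,U_\omega(S)\big),\qquad \Theta_\infty=\inf_S\ \mathrm{SMI}(Y,S).\ } \tag{5}$$

They depend on $\nu$, but not on $d$ or on the instance.

Summaries can be recognized by convex inequalities. Consider the functions $c(t,s)$ on $[0,1]^{\mathbb N}\times\mathbb R^N$ that are maxima of $0$ and finitely many rational affine functions of finitely many coordinates. Scale each by a positive rational so that $c(t,s)\le1+|s|$. List them, with repetitions if necessary, as $c_1,c_2,\dots$ so that $c_r$ involves only $t_1,\dots,t_r$ and $s$.

**Lemma 1.** *(a) A probability measure $\lambda$ on $[0,1]^{\mathbb N}\times\mathbb R^N$ is the law of $(T,S)$ for some moment summary if and only if its first marginal is the law of $T$ and*

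$$\int c_r\,\mathrm d\lambda\le\mathbb Ec_r(T,\Phi)\qquad\text{for all }r. \tag{6}$$

*These laws form a weakly compact set.*

*(b) The infima in (5) are attained, and $\Theta_M\uparrow\Theta_\infty\le\mathrm{SMI}(Y,Z)$.*

The proof is in Appendix A.

### 2.4 Moment-Relaxed Dimension Reduction

We relax $W^*$ to the first two moments of a random matrix. Let $\mathcal K$ be the convex set of pairs $(\bar W,K)$, with $\bar W\in\mathbb R^{m\times d}$ and $K$ symmetric of order $md$, such that

$$K\succeq\bar w\bar w^\top,\qquad \operatorname{tr}K\le m.$$

Here $\bar w$ stacks the rows of $\bar W$. Writing $K_{jl}$ for the $d\times d$ blocks of $K$, set

$$S_{\bar W,K}(x)=\big(\bar Wx,\ (x^\top K_{jl}x)_{j,l\le m}\big).$$

This is linear in $(\bar W,K)$, and it equals $\Phi(W^*x)$ when $\bar W=W^*$ and $K=\bar w\bar w^\top$.

To round a point of $\mathcal K$, draw independent $m\times d$ matrices $\Xi_l$ whose stacked rows have law $\mathcal N(0,K-\bar w\bar w^\top)$. Form

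$$W=A\bar W+\sum_lB_l\Xi_l. \tag{7}$$

For each fixed $x$, the vector $Wx$ has the law of $U_\omega(S_{\bar W,K}(x))$.

List the rational readout parameters as $\omega_1,\omega_2,\dots$. Figure 1 gives the algorithm. It has one tuning parameter $k$ and uses three independent samples of size $n=n_k(d)$, polynomial in $d$.

> 1. **Regression.** On the first sample, for each $j\le k$, regress $\mathbf 1\{Y\in E_j\}$ by least squares on the polynomials of degree at most $k$ in $X$. Clip the fit to $[0,1]$ to obtain $\widehat T_j$.
> 2. **Relaxation.** Let $\widehat{\mathbb E}$ denote averaging over the second sample. For each $\beta\in\{0,1/k,2/k,\dots,k\}^k$, minimize over $\mathcal K$, to accuracy $1/k$, the convex function
> $$\max_{r\le k}\Big\{\widehat{\mathbb E}\,c_r\big(\widehat T(X),S_{\bar W,K}(X)\big)-\beta_r\Big\}.$$
> 3. **Rounding.** For each solution and each of $\omega_1,\dots,\omega_k$, draw $k$ matrices from (7). Keep those with $\|W\|_F\le k$, together with $W=0$.
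> 4. **Validation.** On the third sample, estimate $\Gamma(g_j;WX)$ for all kept $W$ and all $j\le k$. Return $W/k$ for the best pair.

**Figure 1:** Moment-relaxed dimension reduction.

**Theorem 1.** *For every model $\nu$, every $M\ge1$, and every $a<\Theta_M$, the level $a$ is attainable with $M$ features. It is attained by the algorithm in Figure 1 for every $k\ge k_0(\nu,M,a)$.*

The proof is in Appendix B. The algorithm uses $\nu$ only through $m$ and the choice of $k$. We obtain $k_0$ by compactness, so we have no explicit bound on the degree of the running time.

### 2.5 Optimality

**Theorem 2.** *Assume NP $\not\subseteq$ P/poly. For every model $\nu$ and every $M\ge1$, no level $a>\Theta_M$ is attainable with $M$ features. If $Z$ has a Lebesgue density, this holds even for algorithms that need to succeed only when $X$ has a Lebesgue density.*

The proof is in Appendix C. It draws many conditionally independent copies of $Z$ from the same group of a moment summary. Each copy is exactly sufficient. The input exposes only certain linear combinations of the copies, and isolating a single copy amounts to solving an NP-hard labeling problem. A combination in which no copy has a large weight is close to a Gaussian readout.

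## 3 Consequences and Examples

### 3.1 Retaining Everything or Nothing

Under the assumption of Theorem 2, $\Theta_\infty$ is the supremum of the levels attainable with any fixed number of features. The next result gives criteria for its two extreme values. A *quadric* is the zero set of a nonzero polynomial of degree at most two.

**Theorem 3.** *Let $\nu$ be a model with $\mathrm{SMI}(Y,Z)<\infty$.*

*(a) If $\mathbb E[\Phi\mid T]$ is constant, then $\Theta_\infty=0$. If $\Theta_\infty=0$, then $\mathbb E[\Phi\mid Y]$ is constant.*

*For (b) and (c), suppose that $T$ and $h(Z)$ determine each other, for some real function $h$.*

*(b) Suppose that each event $\{h(Z)>t\}$ agrees almost surely with $\{q_t(Z)>0\}$ for a polynomial $q_t$ of degree at most two. Then $\Theta_\infty=\mathrm{SMI}(Y,Z)$.*

*(c) Suppose that $Z$ has a density that is positive on an open set $\Omega$, and that $h\in C^1(\Omega)$. If some set $\{z\in\Omega:h(z)=t_0,\ \nabla h(z)\ne0\}$ is contained in no quadric, then $\Theta_\infty<\mathrm{SMI}(Y,Z)$.*

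The proof is in Appendix D. In noiseless classification, $T$ and $Y$ determine each other. Part (a) then says that $\Theta_\infty=0$ exactly when the sufficient features have the same mean and covariance in every class.

### 3.2 Examples

In the first three examples, $Z\sim\mathcal N(0,1)$ and $Y$ is binary with log-odds $h(Z)$.

**(a) Linear link.** If $h(z)=z$, then $T$ determines $Z$, and the only summary is $\Phi$. Hence $\Theta_1=\mathrm{SMI}(Y,Z)$.

**(b) Quadratic link.** If $h(z)=z^2$, then

$$\Theta_M=\mathrm{SMI}(Y,|Z|G),\qquad G\sim\mathcal N(0,I_M).$$

For the upper bound, take $S=(0,Z^2)$. Each of its readouts is distributed, jointly with $Y$, as a linear image of $|Z|G$. For the lower bound, every summary has $Q=Z^2$. Take $B_l=e_l$ for $l\le M$, and average over $A\sim\mathcal N(0,I_M)$. The averaged readout has the law of $|Z|G$, and $\Gamma$ is linear under this averaging. By Eq. (12) below, every finite $M$ loses some information. By Theorem 3(b), the loss tends to zero.

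**(c) Polynomial link.** For a nonconstant polynomial $h$, we have $\Theta_\infty=\mathrm{SMI}(Y,Z)$ if and only if $h$ has at most one turning point. In that case its superlevel sets are intervals or complements of intervals, so Theorem 3(b) applies. Otherwise, take the bounded monotone piece of $h$ with the shortest range. Both neighboring pieces cover that range. Some regular value is therefore taken three times, and Theorem 3(c) applies. In particular, $z^3+z$ and $z^3-z$ lie on opposite sides of the dichotomy.

**(d) Complete loss.** Let $Z\in\mathbb R^2$ be uniform on a centered annulus, scaled to have identity covariance, and let $\vartheta$ be its polar angle. Let $Y$ be binary with

$$P(Y=1\mid Z)=\tfrac12+\tfrac14\cos3\vartheta.$$

The density ratio is analytic on the annulus and lies in $[1/2,3/2]$, and $\mathrm{SMI}(Y,Z)=1/16$. Threefold rotational symmetry and the independence of radius and angle give $\mathbb E[Z\mid T]=0$ and $\mathbb E[ZZ^\top\mid T]=I_2$. Hence $\Theta_\infty=0$.

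### 3.3 Inputs with Exponential Tails

The inputs constructed for Theorem 2 can have heavy tails in irrelevant directions. For at least one model, complete loss persists without them. The *randomized exponential time hypothesis* states that 3-SAT has no randomized algorithm with running time subexponential in the number of clauses.

**Theorem 4.** *Assume the randomized exponential time hypothesis. There are an absolute constant $K_0$ and a model with $m=6$, binary $Y$, and $\mathrm{SMI}(Y,Z)=1/2$ for which no positive level is attainable with any fixed $M$. This holds even for algorithms that need to succeed only when $\mathbb E\exp(|w^\top X|/K_0)\le2$ for every unit vector $w$.*

The proof, in Appendix E, is a reduction from a result of Harrow and Montanaro (2013).

## 4 Conclusions

Assuming NP $\not\subseteq$ P/poly, we determined the supremum of the SMI that a polynomial-time method can guarantee over all standardized inputs. The result applies to a fixed model whose features have an exponential moment, a fixed number of extracted features, and bounded Lipschitz ratio models. The conditional law of the output can be learned by polynomial regression. The computational difficulty lies in expressing it through a few linear features.

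Three questions remain open: an explicit running time for Theorem 1, the case where $M$ or $L$ grows with $d$, and the exact threshold for inputs with exponential tails.

## A Proof of Lemma 1

We first record an identity used in several proofs. For a law $t$ on the output space, put

$$\varphi_g(t,u)=\int g(y,u)\,t(\mathrm dy)-\frac12\int g(y,u)^2P_Y(\mathrm dy)-\frac12 .$$

Whenever the conditional law of $Y$ given $(T,U)$ is $T$,

$$\Gamma(g;U)=\mathbb E\varphi_g(T,U). \tag{8}$$

This applies to summaries, to their readouts, and to functions of the input in any instance. For $g\in\mathcal G_L$, the function $\varphi_g$ is bounded by $2L^2$ and is $2L^2$-Lipschitz in $u$. Also,

$$\psi_{j,\omega}(t,s)=\mathbb E_G\,\varphi_{g_j}(t,U_\omega(s))$$

is bounded and continuous in $(t,s)$ on the closed set where $Q\succeq\mu\mu^\top$.

**(a)** Necessity of (6) follows from (3) and Jensen's inequality.

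For sufficiency, let $(T,S)\sim\lambda$, and let $(T',\Phi')$ have the joint law of $(T,\Phi)$ under $\nu$. Some $c_r$ is a positive multiple of $|s|_\infty$, so $S$ is integrable. By approximating coefficients, (6) extends to real coefficients. Applying it to $(c+B)_+-B$ and letting $B\to\infty$ extends it to every finite maximum $c$ of affine functions. Monotone convergence extends it to every finite convex function of finitely many coordinates.

Strassen's theorem (1965) states that two integrable laws on a Euclidean space that are ordered in this way admit a martingale coupling. For each $r$, it gives a coupling with

$$\mathbb E[(T'_{\le r},\Phi')\mid T_{\le r},S]=(T_{\le r},S).$$

The vectors $T_{\le r}$ and $T'_{\le r}$ are bounded and have the same law. Therefore

$$\mathbb E|T'_{\le r}-T_{\le r}|^2=\mathbb E|T'_{\le r}|^2-\mathbb E|T_{\le r}|^2=0.$$

Extend the coupling to all coordinates using conditional laws, and take a subsequential weak limit as $r\to\infty$. The marginals are fixed, which gives tightness and uniform integrability. In the limit, $T'=T$ and

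$$\mathbb E[(\Phi'-S)f(T_{\le r},S)]=0$$

for every $r$ and every bounded continuous $f$. Hence $\mathbb E[\Phi'\mid T,S]=S$. Take $Z$ to be the first block of $\Phi'$, and draw $Y$ from $T$. Then $S$ is a moment summary.

The set of these laws is tight because $\mathbb E|S|\le\mathbb E|\Phi|$. It is closed because each $c_r$ is continuous and nonnegative.

**(b)** Let $F_M(\lambda)=\sup_\omega\mathrm{SMI}(Y,U_\omega(S))$. By (2) and (8),

$$F_M(\lambda)=\sup_{j,\omega}\int\psi_{j,\omega}\,\mathrm d\lambda,$$

so $F_M$ is lower semicontinuous. It is nondecreasing in $M$, and data processing gives $F_M(\lambda)\le\mathrm{SMI}(Y,S)\le\mathrm{SMI}(Y,Z)$.

For $M=(J+1)m$, one readout is $(\mu,C^{1/2}G_1,\dots,C^{1/2}G_J)$. By the law of large numbers, a function of this readout converges almost surely to $S$ as $J\to\infty$. Lower semicontinuity and data processing then give $F_M(\lambda)\uparrow\mathrm{SMI}(Y,S)$.

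Compactness shows that the infima are attained. For $a<\Theta_\infty$, the compact sets $\{F_M\le a\}$ decrease to the empty set, so one of them is empty. Hence $\Theta_M\uparrow\Theta_\infty$. ■

## B Proof of Theorem 1

Choose $L=L(k)$ so that $(y,u)\mapsto g_j(y,ku)$ belongs to $\mathcal G_L$ for all $j\le k$. Write $\widetilde X$ for the rounded input that the algorithm uses. Choose the precision so that $|\widetilde X-X|\le1/(kL^2)$ and all required output bits are read. Then $\mathbb E\widetilde X\widetilde X^\top\preceq4I_d$.

For fixed $k$, the algorithm solves a constant number of least-squares problems and convex programs of polynomial size. The ellipsoid method solves the latter in polynomial time. The draws in (7) can be approximated in polynomial time so that, with probability $1-o(1)$ as $k\to\infty$, every score changes by at most $1/k$. We suppress this last error.

**Choice of sample size.** We take $n=n_k(d)\ge k$, polynomial in $d$, with three properties.

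First, $(d+1)^k(1+\log n)/n\le1/k$.

Second, conditionally on $\widehat T$, with probability at least $1-1/k$,

$$\max_{r\le k}\ \sup_{(\bar W,K)\in\mathcal K}\Big|(\widehat{\mathbb E}-\mathbb E)\min\{c_r(\widehat T,S_{\bar W,K}(\widetilde X)),k\}\Big|\le\frac1k. \tag{9}$$

To obtain this, discard the points outside a ball whose squared radius is a sufficiently large multiple of $k^3d$. Markov's inequality bounds their population contribution by $1/(4k)$, and gives the same bound for their empirical contribution with probability at least $1-1/(2k)$. Inside the ball, the functions are bounded by $k$ and are $O_k(d)$-Lipschitz in the parameter. The parameter set is bounded and has dimension $O(m^2d^2)$. A net and Hoeffding's inequality now give (9).

Third, with probability at least $1-1/k$, all estimates in Step 4 are accurate to $1/k$. There are only constantly many bounded means to estimate, so Hoeffding's inequality suffices.

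**Reduction to a sequence of instances.** Suppose that the theorem is false. Then there are values $k\to\infty$ and corresponding instances, of arbitrary dimensions, on which the failure probability exceeds $1/3$. Place these experiments on one probability space.

We use Theorem 11.3 of Györfi et al. (2002). For a response in $[0,1]$ and any input law, clipped least squares over a $D$-dimensional linear space has expected squared $L_2$ error at most a constant times $D(1+\log n)/n$, plus eight times the squared approximation error.

The exponential moment implies that polynomials are dense in $L_2(P_Z)$. For each fixed polynomial $q$, we also have $\mathbb E|q(W^*\widetilde X)-q(Z)|^2\to0$. The regression function in Step 1 is $\mathbb E[T_j\mid\widetilde X]$. Its squared distances from $T_j$ and from $q(W^*\widetilde X)$ are both at most $\mathbb E|T_j-q(W^*\widetilde X)|^2$. Consequently, for each fixed $j$,

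$$\mathbb E\big[|\widehat T_j(\widetilde X)-T_j|^2\mid\text{first sample}\big]\to0$$

in probability. Each $c_r$ is Lipschitz, so the law of large numbers under the fixed law $\nu$ gives, for each fixed $r$,

$$\widehat c_r:=\widehat{\mathbb E}\,c_r\big(\widehat T,\Phi(W^*\widetilde X)\big)\to\mathbb Ec_r(T,\Phi)$$

in probability. Moreover, $\max_{r\le k}\widehat c_r\le1+\widehat{\mathbb E}|\Phi(W^*\widetilde X)|\le k$ with probability tending to one.

Pass to a subsequence on which these convergences hold almost surely, and on which this last bound and (9) eventually hold almost surely. Fix such an outcome of the first two samples.

**The relaxation converges to a summary.** Consider the grid point $\beta_r=\lceil k\widehat c_r\rceil/k$. The objective in Step 2 is nonpositive at the point representing $W^*$. Writing $S_k=S_{\bar W,K}(\widetilde X)$ for the computed solution, we get

$$\widehat{\mathbb E}\,c_r(\widehat T,S_k)\le\widehat c_r+2/k\qquad(r\le k).$$

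The trace constraint bounds $\mathbb E|S_k|$ uniformly. Every subsequence therefore has a further subsequence on which the law of $(T,S_k)$ converges weakly to some $\lambda$. By (9) and the convergence of $\widehat T$, for every fixed $r$ and $B$,

$$\int\min\{c_r,B\}\,\mathrm d\lambda\le\mathbb Ec_r(T,\Phi).$$

Letting $B\to\infty$ gives (6). By Lemma 1, $\lambda$ is the law of $(T,S)$ for a moment summary.

**Rounding succeeds.** Choose $a<a_1<a_2<\Theta_M$. By the definition of $\Theta_M$, some $j$ and $\omega$ satisfy $\int\psi_{j,\omega}\,\mathrm d\lambda>a_2$. By continuity we may take $\omega$ rational. For large $k$, the algorithm tries both $g_j$ and $\omega$.

For a draw $W$ from (7), Eq. (8) gives

$$\mathbb E_W\Gamma(g_j;W\widetilde X)=\mathbb E\psi_{j,\omega}(T,S_k)>a_2$$

for large $k$ in the subsequence. The score is bounded by a constant depending only on $g_j$. It therefore exceeds $a_1$ with probability bounded away from zero. In addition,

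$$\mathbb E\|W\|_F^2\le m\Big(\|A\|_{\rm op}^2+\sum_l\|B_l\|_{\rm op}^2\Big).$$

Thus, with probability tending to one, one of the $k$ draws is kept and has score above $a_1$. Validation loses at most $2/k$, and replacing $\widetilde X$ by $X$ loses at most another $2/k$. The output then satisfies $\mathrm{SMI}_L(Y,\widehat WX)\ge a$ for large $k$.

We have shown that every subsequence has a further subsequence on which the conditional failure probability tends to zero. That probability therefore tends to zero almost surely. Bounded convergence contradicts the choice of the instances. ■

## C Proof of Theorem 2

A *label cover instance* consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{e,v}:[p]\to[p']$ for each edge $e$ and endpoint $v$. A labeling $\ell:\mathcal V\to[p]$ satisfies $e=\{v,v'\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,v'}(\ell(v'))$.

We use the following theorem of Guruswami et al. (2016), in the form given by Briët et al. (2017).

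**Smooth label cover.** *For every $\zeta>0$ there is an integer $\kappa$ such that, for every $\gamma>0$, there are $p,p'$ for which it is NP-hard to distinguish the following cases:*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*The instances have three further properties. Every fiber of every $\pi_{e,v}$ has at most $\kappa$ elements. At each vertex, two distinct labels have the same image on at most a fraction $\gamma$ of the incident edges. A fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.*

Consider arrays $f=(f_v(\alpha))_{v\in\mathcal V,\alpha\in[p]}$, with $\|f\|^2=\mathbb E_v\sum_\alpha f_v(\alpha)^2$ for uniform $v$. Let $\mathcal H$ be the linear space of arrays for which the total $\sigma(f)=\sum_\alpha f_v(\alpha)$ does not depend on $v$ and

$$\sum_{\alpha\in\pi_{e,v}^{-1}(i)}f_v(\alpha)=\sum_{\alpha\in\pi_{e,v'}^{-1}(i)}f_{v'}(\alpha)\qquad(e=\{v,v'\},\ i\in[p']). \tag{10}$$

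The indicator array of a labeling that satisfies all edges belongs to $\mathcal H$. The next lemma is the decoding argument of the papers just cited, and we include its proof.

**Lemma 2.** *Let $0<\eta<1$, $\zeta=2^{-10}\eta^8$, and $\gamma=2^{-14}\eta^8\kappa^{-4}$. In a NO instance, if $f\in\mathcal H$ and $\|f\|\le1$, then $\max_\alpha|f_v(\alpha)|\ge\eta$ for at most a fraction $\eta$ of the vertices.*

*Proof.* Suppose otherwise. By Markov's inequality, the set $\mathcal V_0$ of such vertices that also satisfy $\sum_\alpha f_v(\alpha)^2\le2/\eta$ has relative size at least $\eta/2$. It spans at least a fraction $\eta^2/8$ of the edges. For $v\in\mathcal V_0$, define

$$I_v=\{\alpha:|f_v(\alpha)|\ge\eta/2\},\qquad D_v=\{\alpha:|f_v(\alpha)|\ge\eta/(4\kappa)\}.$$

Then $|I_v|\le8/\eta^3$ and $|D_v|\le32\kappa^2/\eta^3$.

Discard each edge inside $\mathcal V_0$ whose map at some endpoint $v$ is not injective on $D_v$. This removes at most a fraction $\gamma(32\kappa^2/\eta^3)^2=\eta^2/16$ of all edges.

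For a remaining edge $\{v,v'\}$, choose $\alpha$ with $|f_v(\alpha)|\ge\eta$. The sum over its fiber has absolute value at least $3\eta/4$. By (10), so does the sum over the matching fiber at $v'$. That fiber has at most one element of $D_{v'}$, and its other elements contribute at most $\eta/4$. It therefore contains an element of $I_{v'}$.

Label each $v\in\mathcal V_0$ uniformly at random from $I_v$. The expected fraction of satisfied edges is at least $(\eta^2/16)(\eta^3/8)^2=\zeta$, a contradiction. □

We now prove the theorem. Suppose that an algorithm attains $a>\Theta_M$ with constant $L$. By Lemma 1, fix a summary $S$ all of whose readouts have SMI at most $\Theta_M$. Choose coordinates in $\mathbb R^m$ so that

$$\mathbb EC=\operatorname{diag}(s_1,\dots,s_m),\qquad 0\le s_j\le1.$$

Let $s_*$ be the smallest positive $s_j$, or $1$ if there is none. Constants $c',c''$ below depend on $\nu,S,M,L$, but not on the label cover parameters.

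**Construction of the input.** Draw $(T,S)$. Conditionally on it, draw $Y,Z_1,\dots,Z_p$ independently, with $Y\sim T$ and each $Z_\alpha$ distributed as $Z$ given $(T,S)$. Draw an independent uniform vertex $v$.

For each $\alpha$, the pair $(Y,Z_\alpha)$ has law $\nu$. Since $T$ is a fixed function of $Z$, it is almost surely that same function of every $Z_\alpha$.

For $f\in\mathcal H$ and $j\le m$, define the centered variable

$$X_j(f)=\sum_\alpha f_v(\alpha)Z_{\alpha,j}.$$

For $\alpha\ne\alpha'$, we have $\mathbb EZ_\alpha Z_{\alpha'}^\top=\mathbb E\mu\mu^\top=I_m-\mathbb EC$. Hence

$$\mathbb EX_j(f)X_{j'}(f')=\mathbf 1\{j=j'\}\big[s_j\langle f,f'\rangle+(1-s_j)\sigma(f)\sigma(f')\big]. \tag{11}$$

If $\sigma$ vanishes on $\mathcal H$, no labeling satisfies all edges, and we reject. Otherwise, compute an orthonormal basis $f^0,f^1,\dots$ of $\mathcal H$ in which $f^1,f^2,\dots$ span $\ker\sigma$. By (11), the variables $X_j(f^i)$ are orthogonal. Omit those of variance zero, normalize the others, and collect them in a vector $X$. This vector is centered, has identity covariance, and has dimension $m\le d\le mp|\mathcal V|$.

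**YES instances.** Let $\ell$ satisfy all edges. The coordinates of $Z_{\ell(v)}$ are orthonormal linear functions of $X$, so $Z_{\ell(v)}=W^*X$ for a matrix with orthonormal rows. Given $v$ and all the $Z_\alpha$, the law of $Y$ is $T$, which is a function of $Z_{\ell(v)}$. Thus (1) holds exactly, and $(X,Y)$ is an instance of $\nu$.

**A high score requires large coefficients.** Let $\|W\|_{\rm op}\le1$. The construction gives an explicit representation

$$WX=\sum_\alpha F_v(\alpha)Z_\alpha=A\mu+\sum_\alpha B_v(\alpha)(Z_\alpha-\mu).$$

Here $A=\sum_\alpha F_v(\alpha)$. The matrix $B_v(\alpha)$ is $F_v(\alpha)$ with column $j$ set to zero whenever $s_j=0$, in which case $Z_{\alpha,j}=\mu_j$ almost surely. Each of the $Mm$ entries of $B$ is an array in $\mathcal H$. By (11), its squared norm is at most $1/s_*$. Define

$$b_v=\sum_\alpha\|B_v(\alpha)\|_F^3,\qquad \Lambda(W)=\mathbb E_v\min\{1,b_v\}.$$

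Fix $g\in\mathcal G_L$, and condition on $(v,T,S)$. Convolve $\varphi_g(T,\cdot)$ with a Gaussian of width $\delta$. This changes it by at most $c'\delta$ and makes its third derivatives at most $c'\delta^{-2}$.

Now replace the vectors $Z_\alpha-\mu$ one at a time by $C^{1/2}G_\alpha$. By (3), their first two conditional moments agree. The conditional third absolute moments of both are at most a constant times $\mathbb E[|Z|^3\mid T,S]$. Taylor's formula, followed by averaging over $(T,S)$, bounds the total change in the expectation of $\varphi_g$ by

$$c''(\delta+\delta^{-2}b_v).$$

For each $v$, the vector obtained after replacement is a Gaussian readout of $S$, so its score is at most $\Theta_M$. Optimize $\delta$ when $b_v\le1$, and use the boundedness of $\varphi_g$ otherwise. Averaging over $v$ and applying Jensen's inequality gives, after enlarging $c''$,

$$\mathrm{SMI}_L(Y,WX)\le\Theta_M+c''\Lambda(W)^{1/3}.$$

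Every successful output therefore satisfies

$$\Lambda(W)\ge\Lambda_0:=\big((a-\Theta_M)/c''\big)^3 .$$

**NO instances.** Apply Lemma 2 to each entry of $\sqrt{s_*}B$. Outside a fraction $Mm\eta$ of the vertices,

$$\max_\alpha\|B_v(\alpha)\|_F\le\eta\sqrt{Mm/s_*}.$$

Since $\mathbb E_v\sum_\alpha\|B_v(\alpha)\|_F^2\le Mm/s_*$, every $W$ with $\|W\|_{\rm op}\le1$ satisfies

$$\Lambda(W)\le Mm\eta+\eta(Mm/s_*)^{3/2}.$$

Choose $\eta$ so that this is at most $\Lambda_0/2$, and then choose $\zeta$ and $\gamma$ as in Lemma 2. This is not circular, because $\Lambda_0$ does not depend on these parameters.

**The decision procedure.** Run the algorithm on samples of $(X,Y)$, stopping at its time bound. Accept if it returns a valid matrix whose value of $\Lambda$, computed within $\Lambda_0/8$, exceeds $3\Lambda_0/4$. A NO instance is never accepted. A YES instance is accepted with probability at least $2/3$.

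It remains to account for finite precision, and for the possibility that $\nu$ is not computable. The basis of $\mathcal H$ is obtained by rational linear algebra and normalization. Given sufficiently accurate values of the $s_j$ and of draws of $(Y,Z_1,\dots,Z_p)$, we can compute $X$ to any polynomial number of bits in polynomial time. Draws of exponential magnitude have negligible probability. Changing a coordinate by $\delta$ changes the law of its random rounding by at most $2^b\delta$ in total variation. The simulation therefore accepts YES instances with probability at least $1/2$.

For a given input length, the law of the draws and coin flips can be taken independent of the label cover instance. After polynomially many repetitions, a union bound shows that one choice of them works for every YES instance of that length, as in Adleman (1978). Supply this choice and the approximations of the $s_j$ as advice. This gives NP ⊆ P/poly.

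**Inputs with a density.** In a YES instance, let $\Pi=W^{*\top}W^*$, let $G\sim\mathcal N(0,I_d)$ be independent, and set

$$X_\delta=\Pi X+(I_d-\Pi)\big(\sqrt{1-\delta^2}\,X+\delta G\big).$$

For $0<\delta<1$, this is again an instance of $\nu$, and it has a density if $Z$ does. As $\delta\to0$, its rounded samples converge in total variation to those of $X$. An algorithm that succeeds on every $X_\delta$ thus reaches any level $a'\in(\Theta_M,a)$ on $X$ with probability at least $2/3$. The argument above applies with $a'$ in place of $a$. ■

## D Proof of Theorem 3

Let $g^*$ be the density ratio of $(Y,Z)$. If $U$ is conditionally independent of $Y$ given $Z$, the ratio of $(Y,U)$ is $\mathbb E[g^*(y,Z)\mid U]$. As in Lemma 1 of Suzuki and Sugiyama (2013), it follows that

$$\mathrm{SMI}(Y,Z)-\mathrm{SMI}(Y,U)=\frac12\int\mathbb E\operatorname{Var}\big(g^*(y,Z)\mid U\big)\,P_Y(\mathrm dy). \tag{12}$$

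The difference vanishes exactly when $T$ is a function of $U$.

**(a)** If $\mathbb E[\Phi\mid T]$ is constant, it is a summary with zero SMI. Conversely, if $\Theta_\infty=0$, Lemma 1 provides a summary $S$ independent of $Y$. Since $Y$ and $Z$ are conditionally independent given $(T,S)$,

$$\mathbb E[\Phi\mid Y]=\mathbb E[S\mid Y]=\mathbb E\Phi.$$

**(b)** Write $q_t(Z)=\ell_t(\Phi)$ with $\ell_t$ affine. For every summary,

$$\ell_t(S)=\mathbb E[q_t(Z)\mid S,T].$$

The event $\{h(Z)>t\}$ is determined by $T$. Almost surely, $\ell_t(S)$ is positive on this event and nonpositive outside it. Taking all rational $t$ shows that $S$ determines $h(Z)$, and hence $T$. Now apply (12).

**(c)** Since the given set lies in no quadric, it contains points $z_0,\dots,z_N$ with affinely independent lifts. Let $s_0$ be the barycenter of these lifts. Choose disjoint balls $O_j\subset\Omega$ around the points, small enough that:

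- $\nabla h$ does not vanish on $O_j$;
- any choice of one point from the closed convex hull of each $\Phi(O_j)$ gives a nondegenerate simplex containing $s_0$.

By the submersion theorem, the measure $P(Z\in O_j,\ h(Z)\in\mathrm dt)$ has a density $r_j(t)$ that is positive almost everywhere near $t_0$. Put

$$r(t)=\min_jr_j(t),\qquad \phi_j(t)=\mathbb E[\Phi\mid Z\in O_j,\ h(Z)=t].$$

For almost every $t$ with $r(t)>0$, let $a_j(t)\in[0,1]$ be the barycentric coordinates of $s_0$ with respect to the $\phi_j(t)$. Define

$$\rho(z)=a_j(t)\,r(t)/r_j(t)\qquad\text{if }z\in O_j,\ t=h(z),\ r(t)>0,$$

and set $\rho(z)=0$ otherwise. Then $0\le\rho\le1$.

Given $(Y,Z)$, let an event $D$ occur with probability $\rho(Z)$. By construction,

$$P(D,\ h(Z)\in\mathrm dt)=r(t)\,\mathrm dt,\qquad \mathbb E[\Phi\mid D,\ h(Z)=t]=\sum_ja_j(t)\phi_j(t)=s_0 .$$

Set $S=s_0$ on $D$ and $S=\Phi$ outside $D$. This is a moment summary. On the positive-probability event $D$, it is constant while $h(Z)$ has a density. It therefore does not determine $T$, and (12) is strictly positive. ■

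## E Proof of Theorem 4

We use the following consequence of the perfectly complete 3-SAT protocol of Aaronson et al. (2009), combined with the product test and amplification of Harrow and Montanaro (2013).

*For each fixed $\eta>0$, a formula with $q$ clauses determines an operator $0\preceq P\preceq I$ on $\mathbb C^k\otimes\mathbb C^k$, computable in time $2^{\widetilde O(\sqrt q)}$ to any precision of polynomially many bits in $k$, where $k=2^{\widetilde O(\sqrt q)}$. If the formula is satisfiable, $P$ fixes a unit product vector. Otherwise, its quadratic form is at most $\eta$ on every unit product vector.*

Let $\xi,\xi'$ be independent standard complex Gaussians, and let $Y$ be an independent uniform sign. The model is

$$Z=\sqrt2\,(\xi,\ \xi',\ Y\xi\xi')\in\mathbb C^3\cong\mathbb R^6.$$

It is standardized and has an exponential moment. Since $Z$ determines $Y$, its SMI is $1/2$.

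The interval $(1/2,1)$ contains a gap of length at least $1/(2k^2+2)$ in the spectrum of $P$. Let $\mathcal S$ be the spectral subspace above this gap. It can be computed to the required precision, it contains every vector fixed by $P$, and its projector is at most $2P$.

Regard an orthonormal basis $R_1,\dots,R_D$ of $\mathcal S$ as $k\times k$ matrices. With independent standard complex Gaussian vectors $G,G'$, put

$$X=\sqrt2\,\big(G,\ G',\ (Y\,G^\top R_iG')_{i\le D}\big),$$

viewed as a real vector. It is standardized. Each unit projection is a Gaussian linear form plus a sign times a Gaussian bilinear form of bounded Frobenius norm. It therefore satisfies the required tail bound with an absolute constant $K_0$.

If the formula is satisfiable, $\mathcal S$ contains $uu'^\top$ for some unit vectors $u,u'$. Then

$$\sqrt2\,\big(u^\top G,\ u'^\top G',\ Y(u^\top G)(u'^\top G')\big)$$

is an orthonormal projection of $X$ that satisfies (1). If the formula is unsatisfiable, every $R\in\mathcal S$ satisfies $\|R\|_{\rm op}\le\sqrt{2\eta}\,\|R\|_F$.

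Let $\|W\|_{\rm op}\le1$. In terms of independent real standard Gaussian vectors $\chi,\chi'$, write

$$(WX)_i=a_i^\top\chi+b_i^\top\chi'+Y\chi^\top H_i\chi',\qquad |a_i|\le1,$$

and put $\Delta(W)=\max_i\|H_i\|_{\rm op}$. For an unsatisfiable formula, $\Delta(W)\le\sqrt\eta$.

Given $\chi'$ and $Y=\pm1$, the vector $WX$ is Gaussian. Its mean does not depend on $Y$, and its two covariance matrices satisfy

$$\Sigma^+_{ij}-\Sigma^-_{ij}=2(a_i^\top H_j+a_j^\top H_i)\chi'.$$

Thus $\mathbb E\|\Sigma^+-\Sigma^-\|_{\rm op}\le4M\Delta(W)$. We also have

$$\|(\Sigma^+)^{1/2}-(\Sigma^-)^{1/2}\|_{\rm op}\le\|\Sigma^+-\Sigma^-\|_{\rm op}^{1/2}.$$

Hence $WX$ can be coupled to a vector $U$, independent of $Y$, with $\mathbb E|WX-U|\le2M\Delta(W)^{1/2}$. Since $\Gamma(g;U)\le0$ for every $g$,

$$\mathrm{SMI}_L(Y,WX)\le4ML^2\Delta(W)^{1/2}.$$

An algorithm attaining $a>0$ must therefore return $\Delta(W)\ge(a/(4ML^2))^2$ on satisfiable formulas, with probability at least $2/3$. Choose $\eta$ so that $\sqrt\eta$ is less than half this value. Computing $\Delta(W)$ then decides 3-SAT in randomized time $2^{\widetilde O(\sqrt q)}$, with finite precision handled as in Appendix C. No advice is needed, because the samples are generated from Gaussians. This contradicts the hypothesis. ■
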